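\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\TN}{\mathcal{T}^N_\mu}
\newcommand{\Ts}{\mathcal{T}^*_\mu}
\newcommand{\QN}{Q^N_\mu}
\newcommand{\Qs}{Q^*_\mu}
\newcommand{\pis}{\pi^*_\mu}
\newcommand{\E}{\mathbb{E}}
\newcommand{\linf}[1]{\lVert#1\rVert_\infty}
\newtheorem{theorem}{Theorem}[section]

\title{One Sandwich, Two Bounds:\\
A Simpler Proof of the EMaQ Suboptimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline reinforcement learning agent can stay close to its data by choosing
the best of $N$ actions drawn from the behavior policy. Ghasemipour, Schuurmans
and Gu analyzed this rule through the Expected-Max Q-Learning (EMaQ) operator.
Their main theorem gives two bounds on the resulting loss, one in terms of the
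optimal Q-function and one in terms of the EMaQ fixed point. The shortest
earlier argument we know uses the Bellman optimality equation and a separate
contraction estimate for each bound. We obtain both bounds from one line that
uses neither. We lower the optimal Q-function by a constant until it lies below
the fixed point, and back up any function sandwiched between the two. The two
sides of the sandwich give the two bounds. Choosing the better side in each
state gives a stronger bound, which can be exact when both original bounds are
loose by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), value estimates are unreliable at
actions that the data does not cover. One remedy is to maximize only over
actions sampled from the behavior policy $\mu$. Building on BCQ
\citep{fujimoto}, \citet{emaq} formalized this remedy as the EMaQ backup. Their
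main result, Theorem 3.5, controls the distance between its fixed point $\QN$
and the best Q-function $\Qs$ attainable within the support of $\mu$. That
distance is at most $\gamma/(1-\gamma)$ times the worst expected one-step loss
from sampling, whether the loss is measured with $\Qs$ or with $\QN$.

The original proof sums a telescoping series of value iterates for each of the
two variants. A textbook triangle inequality removes the series, and we take
that shorter proof as our baseline. It still needs the Bellman optimality
equation, a contraction estimate for each of two nonlinear operators, and a
different decomposition of the error for each variant.

In this work we observe that the two variants are the endpoints of one
inequality. Put $d=\linf{\QN-\Qs}$. The one-step loss of \emph{any} function
between $\Qs-d$ and $\QN$ controls $d$, because maxima and expectations preserve
order and commute with adding constants. The proof does not use the fact that
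$\Qs$ is a fixed point of the Q-learning backup.

The baseline is already short, so the saving is in prerequisites and cases more
than in lines. The tools are classical, and Section~\ref{sec:related} credits
them. Our contribution is the choice of the intermediate function, together
with the sharper bound that it yields. For completeness we also prove the other
four theorems of \citet{emaq}.

\section{Background}
\label{sec:background}

Consider a Markov decision process (MDP) with finite or countable state and
action spaces, bounded reward $r(s,a)$, and discount $\gamma\in[0,1)$. For a
function $f$ of the state, $Pf(s,a)=\E_{s'}[f(s')]$ is its expectation after
taking action $a$ in state $s$. All Q-functions are bounded, and inequalities
between functions are pointwise. The evaluation backup of a stationary policy
$\pi$ is
\[
  \T_\pi Q(s,a)=r(s,a)+\gamma\,\E_{s'}\E_{a'\sim\pi(\cdot|s')}[Q(s',a')].
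\]
The iterate $(\T_\pi)^kQ$ is the expected discounted sum of the first $k$
rewards, plus a term of size at most $\gamma^k\linf{Q}$. It therefore tends
uniformly to the expected return $Q^\pi$, and so
\begin{equation}
  \T_\pi Q=Q \quad\Longleftrightarrow\quad Q=Q^\pi. \label{eq:eval}
\end{equation}

Fix a behavior policy $\mu$, and let $\mathcal A_s$ be the support of
$\mu(\cdot|s)$. A policy is \emph{supported} if it plays only actions of
$\mathcal A_s$ in each state $s$. As in \citet{emaq}, $\pis$ is a supported
policy with the largest expected return from every state, and $\Qs$ is its
Q-function. Thus $Q^\pi\le\Qs$ for every supported $\pi$.

\paragraph{The Residual Argument}
If $F$ is a $\gamma$-contraction with fixed point $U$, then
$\linf{U-W}\le\gamma\linf{U-W}+\linf{FW-W}$ for every $W$. Hence
\begin{equation}
  \linf{U-W}\le\frac{\linf{FW-W}}{1-\gamma} \label{eq:residual}
\end{equation}
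\citep{denardo,bertsekas}. To deduce the EMaQ bounds, one shows that the
operators $\TN$ and $\Ts$ defined below are contractions, and that $\Qs$ is the
fixed point of $\Ts$. One then applies \eqref{eq:residual} with
$(F,W)=(\TN,\Qs)$, and again with $(F,W)=(\Ts,\QN)$. This is the baseline
mentioned above. We do not use it.

\section{A Sandwich Argument for EMaQ}

We first record how the backups respect order. We then prove the suboptimality
theorem and discuss what the proof depends on.

\subsection{The Two Backups}

For an integer $N\ge1$ and independent draws $a_1,\dots,a_N\sim\mu(\cdot|s)$,
define
\begin{align*}
  m_NQ(s)&=\E\Big[\max_{i\le N}Q(s,a_i)\Big],
    & \TN Q&=r+\gamma Pm_NQ &&\text{(EMaQ)},\\
  m_*Q(s)&=\sup_{a\in\mathcal A_s}Q(s,a),
    & \Ts Q&=r+\gamma Pm_*Q &&\text{(Q-learning on the support)}.
\end{align*}
Suprema and expectations preserve order and commute with adding a constant. So
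for either backup $\T$ and any real number $c$,
\begin{equation}
  Q_1\le Q_2+c \quad\Longrightarrow\quad \T Q_1\le\T Q_2+\gamma c.
  \label{eq:order}
\end{equation}
The one-step loss from sampling is
\[
  \Delta_Q=m_*Q-m_NQ,
  \qquad\text{so that}\qquad
  \Ts Q-\TN Q=\gamma P\Delta_Q .
\]
The number $\Delta_Q(s)$ depends only on the row $Q(s,\cdot)$, and it is
unchanged when a constant is added to that row. The two variants of
$\Delta(s,N)$ in \citet{emaq} are $\Delta_{\Qs}(s)$ and $\Delta_{\QN}(s)$.

\subsection{Dynamic Programming Properties}

Our numbering matches that of \citet{emaq}. The main result is
Theorem~\ref{thm:bounds}. Its proof applies to any bounded fixed point of $\TN$
and calls only on Theorem~\ref{thm:policy}, so we prove those two here. The
other three are proved in Appendix~\ref{ap:proofs}.

\begin{theorem}\label{thm:contraction}
The operator $\TN$ is a $\gamma$-contraction for $\linf{\cdot}$. It has exactly
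one bounded fixed point $\QN$, and its iterates converge to $\QN$ from any
bounded function.
\end{theorem}

\begin{theorem}\label{thm:policy}
Let $\pi^N_\mu$ draw $N$ actions from $\mu(\cdot|s)$ and play one with the
largest value of $\QN(s,\cdot)$. The Q-function of $\pi^N_\mu$ is $\QN$. In
particular, $\QN\le\Qs$.
\end{theorem}

\begin{proof}
By construction $\T_{\pi^N_\mu}\QN=\TN\QN=\QN$, so \eqref{eq:eval} applies. The
inequality holds because $\pi^N_\mu$ is supported.
\end{proof}

The next two statements describe the dependence on the number of samples.

\begin{theorem}\label{thm:limit}
The function $Q^1_\mu$ is the Q-function of $\mu$. If there is $p>0$ such that,
in every state $s$, $\mu(\cdot|s)$ gives mass at least $p$ to the support of
$\pis(\cdot|s)$, then $\QN\to\Qs$ uniformly as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:monotone}
If $N>M$, then $\QN\ge Q^M_\mu$, and $\pi^N_\mu$ has at least the expected
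return of $\pi^M_\mu$ from every state.
\end{theorem}

We now come to the main result. Inequality \eqref{eq:original} is the theorem
of \citet{emaq}, and \eqref{eq:min} strengthens it.

\begin{theorem}\label{thm:bounds}
For every $N\ge1$,
\begin{equation}
  \linf{\QN-\Qs}\le\frac{\gamma}{1-\gamma}\,\sup_{s,a}\,
  \E_{s'}\Big[\min\big\{\Delta_{\Qs}(s'),\,\Delta_{\QN}(s')\big\}\Big].
  \label{eq:min}
\end{equation}
In particular, both for $\Delta=\Delta_{\Qs}$ and for $\Delta=\Delta_{\QN}$,
\begin{equation}
  \linf{\QN-\Qs}
  \le\frac{\gamma}{1-\gamma}\sup_{s,a}\E_{s'}[\Delta(s')]
  \le\frac{\gamma}{1-\gamma}\sup_s\Delta(s).
  \label{eq:original}
\end{equation}
\end{theorem}

\begin{proof}
Let $d=\sup(\Qs-\QN)$. It is finite, and it equals $\linf{\QN-\Qs}$ by
Theorem~\ref{thm:policy}. An average is at most a supremum, so
$\Qs=\T_{\pis}\Qs\le\Ts\Qs$. For any $Q$ with $\Qs-d\le Q\le\QN$, rule
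\eqref{eq:order} now gives
\begin{equation}
  \boxed{\;\Qs-\QN\;\le\;\Ts\Qs-\TN\QN\;\le\;(\Ts Q+\gamma d)-\TN Q
  \;=\;\gamma d+\gamma P\Delta_Q.\;}
  \label{eq:line}
\end{equation}
Taking suprema yields $(1-\gamma)d\le\gamma\sup P\Delta_Q$. In each state $s$,
take $Q(s,\cdot)$ to be whichever of $\Qs(s,\cdot)-d$ and $\QN(s,\cdot)$ has the
smaller one-step loss. Then $\Delta_Q=\min\{\Delta_{\Qs},\Delta_{\QN}\}$.
\end{proof}

\subsection{Intuition and Scope}

To bound $\Ts\Qs-\TN\QN$ from above, we may raise the first argument and lower
the second. The sandwich consists of the ways to do this that leave the two
arguments differing by the constant $d$. The backup discounts that constant to
$\gamma d$. What remains is the disagreement of the two backups on one and the
same function. The original bounds correspond to moving only one of the
arguments.

The proof uses only three facts about $\Qs$: it is bounded, it dominates $\QN$,
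and $\Qs\le\Ts\Qs$. These also hold for $\sup_\pi Q^\pi$ over supported
policies, so the optimum need not be attained. Full support of $\mu$ is not
assumed. One may also restrict the norm and the suprema to reachable states and
supported actions, as in the appendix of \citet{emaq}, since backups at those
pairs read no others. Finally, countability serves only to avoid questions of
measurability. The proofs of Theorems~\ref{thm:policy} and~\ref{thm:bounds}
carry over to general spaces whenever $\mu(\mathcal A_s|s)=1$ and the functions
in the statements are measurable.

\section{Related Work}
\label{sec:related}

\paragraph{Sampled Action Sets}
Theorems~\ref{thm:contraction}--\ref{thm:monotone} and
inequality~\eqref{eq:original} are the results of \citet{emaq}. Earlier,
\citet{boutilier} studied MDPs with random sets of available actions and
established contraction of the associated expected-max backup. \citet{fourati}
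prove convergence of Q-learning when the maximum is taken over a random subset.
The closest recent analysis is that of \citet{dai}, who find exact large-$N$
asymptotics for continuous actions. Their Proposition~2.1 obtains monotonicity
in $N$ by iterating the backup, and uniform convergence by contraction and the
triangle inequality, as in our baseline.

\paragraph{Monotone Operators and Error Bounds}
Rule \eqref{eq:order} combines the monotonicity and discounting conditions of
\citet{blackwell}, and our proof of Theorem~\ref{thm:contraction} is his
argument. Bounding a value function through order and constant shifts goes back
to \citet{macqueen} and \citet{porteus}. See \citet{denardo} and
\citet{bertsekas} for the abstract theory. Sliding one function until it touches
another is also the usual way to prove a comparison principle. We claim none of
these devices. We have not seen the intermediate function of \eqref{eq:line},
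or the bound \eqref{eq:min}, in earlier treatments of this theorem.

\paragraph{Performance Differences}
Another route is the performance difference identity of \citet{kakade}. Summing
along trajectories of $\pis$ gives the variant with $\QN$. For the variant with
$\Qs$, one introduces the policy that ranks its samples by $\Qs$, sums along its
trajectories, and shows that $\pi^N_\mu$ is at least as good. The sandwich
avoids that auxiliary policy and the comparison with it.

\section{Comparisons}

\subsection{What Each Proof Uses}

Table~\ref{tab:proofs} lists the ingredients of the three proofs. The one we add
is Theorem~\ref{thm:policy}. It takes a line, and it is needed in any case to
read the bound as a statement about a policy. In exchange, the Bellman
optimality equation $\Qs=\Ts\Qs$ is replaced by the inequality
$Q^\pi\le\Ts Q^\pi$, which is immediate for every supported policy.

\begin{table}[ht]
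\centering
\begin{tabular}{lccc}
\toprule
 & Original & Residual argument & This work\\
\midrule
Bellman optimality equation       & yes & yes & no\\
Nonlinear contraction estimates   & 2   & 2   & 0\\
Telescoping series of iterates    & 2   & 0   & 0\\
Decompositions of the error       & 2   & 2   & 1\\
$\QN$ is the value of a policy    & no  & no  & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients used to prove both variants of \eqref{eq:original}, given
the fixed point $\QN$. Constructing $\QN$ is a step common to all three, and it
uses the contraction of $\TN$ (Appendix~\ref{ap:contraction}).}
\label{tab:proofs}
\end{table}

\subsection{Effect of the Statewise Minimum}

The bound \eqref{eq:min} can be much smaller than the better of the two
original bounds. Fix $N$ and $\gamma\in(0,1)$, and put $q=2^{-N}$ and
$c=\gamma q/(1-\gamma)$. Let $\mu$ be uniform on two actions, $0$ and $1$. A
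given action is missed by all $N$ draws with probability $q$, so
\begin{equation}
  \Delta_Q(s)=q\,|Q(s,0)-Q(s,1)|,\qquad
  m_NQ(s)=\max_aQ(s,a)-\Delta_Q(s). \label{eq:two}
\end{equation}
Consider the following deterministic MDP, in which each pair lists action $0$
and then action $1$.
\[
\begin{array}{cccccc}
\toprule
\text{state}&\text{next state}&r=\Qs&\QN&\Delta_{\Qs}&\Delta_{\QN}\\
\midrule
z&(z,z)&(0,0)&(0,0)&0&0\\
x&(x,x)&(0,-1)&(-c,\,-1-c)&q&q\\
y&(x,z)&(0,0)&(-c,\,0)&0&qc\\
w&(x,z)&(0,-c)&(-c,\,-c)&qc&0\\
u&(y,w)&(0,0)&(-\gamma qc,\,-\gamma c)&0&\gamma q(1-q)c\\
\bottomrule
\end{array}
\]
No reward is positive and action $0$ always earns zero, so $\Qs=r$. The listed
$\QN$ is fixed by $\TN$, by \eqref{eq:two} and the identity $\gamma(c+q)=c$.
Hence $\linf{\QN-\Qs}=c$.

The statewise minimum is $q$ at $x$ and zero elsewhere, so \eqref{eq:min} holds
with equality. Every bound in \eqref{eq:original} equals $c\max\{1,c\}$. The
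ratio $\max\{1,c\}$ tends to infinity as $\gamma\to1$. The example also shows
that the factor $\gamma/(1-\gamma)$ in \eqref{eq:min} cannot be reduced for any
$N$ or $\gamma$.

\section{Conclusion}

Both EMaQ suboptimality bounds follow from applying the two backups to one
function between $\Qs-d$ and $\QN$. The argument needs only policy evaluation
and the order properties of maxima and expectations. Because the function can be
chosen state by state, the same line gives a bound that is never worse than
either original bound and is sometimes much better.

\begin{thebibliography}{99}

\bibitem[Bertsekas(2022)]{bertsekas}
D.~P. Bertsekas. \emph{Abstract Dynamic Programming}, 3rd edition, Chapter~2.
Athena Scientific, 2022.

\bibitem[Blackwell(1965)]{blackwell}
D.~Blackwell. Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36:226--235, 1965.

\bibitem[Boutilier et~al.(2018)]{boutilier}
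C.~Boutilier, A.~Cohen, A.~Daniely, A.~Hassidim, Y.~Mansour, O.~Meshi,
M.~Mladenov, and D.~Schuurmans. Planning and learning with stochastic action
sets. arXiv:1805.02363, 2018.

\bibitem[Dai and Zhang(2026)]{dai}
M.-Z. Dai and C.~Zhang. Poisson tangent limits and critical policy switching for
sampled Bellman operators. arXiv:2608.11549, 2026.

\bibitem[Denardo(1967)]{denardo}
E.~V. Denardo. Contraction mappings in the theory underlying dynamic
programming. \emph{SIAM Review}, 9:165--177, 1967.

\bibitem[Fourati et~al.(2024)]{fourati}
F.~Fourati, V.~Aggarwal, and M.-S. Alouini. Stochastic Q-learning for large
discrete action spaces. In \emph{ICML}, 2024. arXiv:2405.10310.

\bibitem[Fujimoto et~al.(2019)]{fujimoto}
S.~Fujimoto, D.~Meger, and D.~Precup. Off-policy deep reinforcement learning
without exploration. In \emph{ICML}, 2019.

\bibitem[Ghasemipour et~al.(2021)]{emaq}
S.~K.~S. Ghasemipour, D.~Schuurmans, and S.~S. Gu. EMaQ: Expected-Max Q-learning
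operator for simple yet effective offline and online RL. In \emph{ICML}, 2021.
arXiv:2007.11091.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement
learning. In \emph{ICML}, 2002.

\bibitem[MacQueen(1966)]{macqueen}
J.~B. MacQueen. A modified dynamic programming method for Markovian decision
problems. \emph{Journal of Mathematical Analysis and Applications}, 14:38--43,
1966.

\bibitem[Porteus(1971)]{porteus}
E.~L. Porteus. Some bounds for discounted sequential decision processes.
\emph{Management Science}, 18(1):7--11, 1971.

\end{thebibliography}

\appendix
\section{Proofs}
\label{ap:proofs}

\subsection{Existence of the Fixed Point}
\label{ap:contraction}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Apply \eqref{eq:order} with $c=\linf{Q_1-Q_2}$, and then exchange $Q_1$ and
$Q_2$. This gives $\linf{\TN Q_1-\TN Q_2}\le\gamma\linf{Q_1-Q_2}$. The bounded
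functions form a complete metric space, which $\TN$ maps to itself. By Banach's
theorem, a contraction of such a space has a unique fixed point, to which all
its orbits converge.
\end{proof}

\subsection{One Sample and Many Samples}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $\T^1_\mu=\T_\mu$, the first claim is \eqref{eq:eval}.

For the second, we check that $\pis$ plays only maximizers of $\Qs(s,\cdot)$ on
$\mathcal A_s$. Let $V(s)=\E_{a\sim\pis(\cdot|s)}[\Qs(s,a)]$, and suppose that
$\Qs(s,b)>V(s)$ for some $b\in\mathcal A_s$. Let $\pi$ play $b$ in $s$ and follow
$\pis$ elsewhere. Then $\T_\pi\Qs\ge\Qs$, and iterating gives $Q^\pi\ge\Qs$. The
return of $\pi$ from $s$ is thus $Q^\pi(s,b)>V(s)$, which contradicts
optimality. So $\Qs(s,\cdot)\le V(s)$ on $\mathcal A_s$. As $V(s)$ is the average
under $\pis(\cdot|s)$, equality holds on the support of $\pis(\cdot|s)$.

We finish as \citet{emaq} do. All $N$ draws miss that support with probability
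at most $(1-p)^N$. Any two values of $\Qs$ differ by at most $R/(1-\gamma)$,
where $R=\sup r-\inf r$. Theorem~\ref{thm:bounds} then gives
\[
  \linf{\QN-\Qs}\le\frac{\gamma R\,(1-p)^N}{(1-\gamma)^2}\longrightarrow0.
  \qedhere
\]
\end{proof}

\subsection{Monotonicity in the Number of Samples}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Extra draws cannot lower a maximum, so $m_MQ\le m_NQ$ for every $Q$. Let
$c=\sup(Q^M_\mu-\QN)$. By \eqref{eq:order},
\[
  Q^M_\mu=\T^M_\mu Q^M_\mu\le\TN Q^M_\mu\le\TN\QN+\gamma c=\QN+\gamma c .
\]
Hence $c\le\gamma c$, that is, $c\le0$. By Theorem~\ref{thm:policy}, the returns
of the two policies from a state $s$ are $m_MQ^M_\mu(s)$ and $m_N\QN(s)$, and
$m_MQ^M_\mu\le m_NQ^M_\mu\le m_N\QN$.
\end{proof}

\end{document}
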